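\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\G}{\mathrm{Greedy}}

\title{Influence Maximization with Myopic Feedback:\\
Harder Instances for Greedy, and an Adaptivity Gap\\
above $e/(e-1)$ with Restricted Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the guarantees for \emph{adaptive influence maximization with myopic
feedback} can be improved in the independent cascade model. Peng and Chen (2019) gave two
limiting examples. One has adaptivity gap $e/(e-1)\approx1.582$. On the other, the greedy
algorithms obtain a fraction $\frac{e^2+1}{(e+1)^2}\approx0.606$ of the adaptive optimum.
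We show that when seeds must be taken from a prescribed candidate set, the adaptivity gap
exceeds $1.595$. In this setting the problem therefore violates the $e/(e-1)$ bound of
stochastic submodular maximization, although different seeds return independent feedback.
In the original model, where every node may be seeded, we give a graph on which both
non-adaptive and adaptive greedy obtain less than $0.567$ of the adaptive optimum. The policy
that beats them seeds in two batches. We prove that both algorithms obtain at least $0.54$ of
the spread of every two-batch policy on every graph, so the example is nearly the best of its
kind. Finally, adaptive greedy can be arbitrarily close to optimal while outperforming
non-adaptive greedy by a factor of $1.76$.
\end{abstract}

\section{Introduction}

Influence maximization asks for $k$ nodes of a social network that, when used as seeds of a
random diffusion, activate as many nodes as possible in expectation~\cite{KKT}. In its
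\emph{adaptive} form~\cite{GK}, each seed may depend on what was observed about the earlier
ones. We work in the independent cascade (IC) model with \emph{myopic feedback}: seeding a
node reveals which of its own out-going edges are live, and nothing else.

Peng and Chen~\cite{PC} proved the first constant bounds for this problem. They placed the
\emph{adaptivity gap}, the worst-case ratio of the adaptive to the non-adaptive optimum,
between $e/(e-1)$ and $4$. They also placed the approximation ratios of non-adaptive and
adaptive greedy, measured against the adaptive optimum, between $\frac14(1-\frac1e)$ and
$\frac{e^2+1}{(e+1)^2}\approx0.606$. Both guarantees have since been improved~\cite{DPV}. To
our knowledge, neither example has.

We first consider the adaptivity gap (Section~\ref{sec:gap}). There is a natural reason to
expect the answer $e/(e-1)$. Myopic feedback is independent across nodes, and $e/(e-1)$ is
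the exact gap for maximizing a monotone submodular function of independent random items under
matroid constraints~\cite{AN}. We show that this analogy fails for a very simple matroid: if
the $k$ seeds must come from a given \emph{candidate set}, the gap exceeds $1.595$
(Theorem~\ref{thm:gap}). The proof of the upper bound $4$ in~\cite{PC} applies unchanged to
candidate sets, because it seeds only nodes that the adaptive policy might seed. So no
argument that converts an arbitrary policy into $k$ such nodes can reach $e/(e-1)$. We do not
determine whether the gap exceeds $e/(e-1)$ when every node is a candidate.

We then turn to the greedy algorithms, with every node a candidate as in~\cite{PC}
(Section~\ref{sec:greedy}). We lower the bound on both approximation ratios from $0.606$ to
$0.567$ (Theorem~\ref{thm:example}). In our example, as in that of~\cite{PC}, the good policy
is a \emph{two-batch} policy: it seeds a fixed set, looks at the feedback once, and spends the
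rest of its budget. We prove that both algorithms are $0.54$-approximate against all such
policies (Theorem~\ref{thm:twobatch}). Last, we give graphs on which adaptive greedy is almost
optimal and has $1.76$ times the spread of non-adaptive greedy (Theorem~\ref{thm:gag}).

In summary, the upper bound on the adaptivity gap cannot be brought down to $e/(e-1)$ in the
generality in which it is proved. The greedy guarantees cannot be raised to $0.567$, and an
example below $0.54$ would need a policy that consults its feedback more than once. The
proofs omitted from the main text are in the appendix.

\vspace{2mm}
\noindent{\bf Related Work.\ \ }
Kempe, Kleinberg and Tardos~\cite{KKT} showed that influence spread in the IC model is
submodular. Golovin and Krause~\cite{GK} introduced adaptive submodularity, which gives
adaptive greedy the ratio $1-1/e$ under \emph{full-adoption feedback}, where the whole cascade
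of each seed is observed. This property fails under myopic feedback. Peng and Chen~\cite{PC}
instead built on the random-walk policies of stochastic probing~\cite{GNS,BSZ}. D'Angelo,
Poddar and Vinci~\cite{DPV} later gave the upper bound $2e/(e-1)$ on the gap, and the ratios
$\frac12(1-\frac1e)$ and $1-1/\sqrt e$ for non-adaptive and adaptive greedy. Their ratios are
against all policies, so Theorem~\ref{thm:twobatch} does not supersede them.

Under full-adoption feedback, de Azevedo and Hennebelle~\cite{AH} recently raised the lower
bound on the gap from $e/(e-1)$~\cite{CP} to $(3+\sqrt5)/2$. In that model the observations of
different seeds are dependent, and policies see far more than a myopic policy does. Their
bound therefore does not imply one for myopic feedback.

Chen, Peng, Schoenebeck and Tao~\cite{CPST} compare adaptive greedy directly with
non-adaptive greedy. They show that the infimum of the ratio of the two spreads is $1-1/e$,
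and list its supremum in the IC model with myopic feedback as unknown.
Theorem~\ref{thm:gag} shows that this supremum is larger than $e/(e-1)$. The devices that we
borrow from these papers are credited where they are used.

\section{Model and Problem Definition}

\noindent{\bf Diffusion Model.\ \ }
An influence graph $G$ has a finite node set $V$ and directed edges, each with a probability.
A random \emph{realization} $\Phi$ declares each edge \emph{live} with its probability,
independently, and \emph{blocked} otherwise. We call an edge of probability $1$ a \emph{sure}
edge. Let $W_v(\phi)$ be the set of nodes with a live path to $v$ in the realization $\phi$,
including $v$ itself. A seed set $S$ activates
\[
f(S,\phi)=\sum_{v\in V}\I\{S\cap W_v(\phi)\neq\emptyset\}
\]
nodes, and its \emph{influence spread} is $\sigma(S)=\E[f(S,\Phi)]$. We write $\Phi_S$ for the
states of the edges leaving nodes of $S$.

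\vspace{2mm}
\noindent{\bf Policies and Adaptivity Gap.\ \ }
A policy $\pi$ with budget $k\le|V|$ selects at most $k$ seeds in sequence, and observes
$\Phi_{\{u\}}$ after selecting $u$. Its spread $\sigma(\pi)$ is the expected number of nodes
that its seeds activate in $\Phi$. The largest spreads of a policy and of a fixed set with
budget $k$ are $\OPT_A(G,k)$ and $\OPT_N(G,k)$.

\begin{definition}[Adaptivity gap with a candidate set]
For $C\subseteq V$, let $\OPT_A(G,C,k)$ and $\OPT_N(G,C,k)$ be the two optima when all seeds
must lie in $C$. The adaptivity gap with a candidate set is the supremum of
$\OPT_A(G,C,k)/\OPT_N(G,C,k)$ over all $G$, nonempty $C$ and $k\ge1$.
\end{definition}

\begin{definition}[Two-batch policy]
A two-batch policy with budget $k$ seeds a fixed set $U$, and then a set
$T\subseteq V\setminus U$ that is a function of $\Phi_U$ and satisfies $|U|+|T|\le k$.
\end{definition}

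\noindent{\bf Greedy Algorithms.\ \ }
The \emph{gain} of a node $u$ given the current seed set $S$ is the expectation of
$f(S\cup\{u\},\Phi)-f(S,\Phi)$. Both greedy algorithms add a node of largest gain $k$ times.
Adaptive greedy conditions the expectation on the feedback received so far, and non-adaptive
greedy does not. Their spreads are $\G_A(G,k)$ and $\G_N(G,k)$. All our results hold however
ties are broken.

\vspace{2mm}
\noindent{\bf Node Weights.\ \ }
Our theorems are about unweighted graphs. In the constructions it is convenient to give each
node a weight $w(v)\ge0$ and let $f$ be the total activated weight. Weights are removed in the
usual way. Let $G_L$ be the unweighted graph in which each $v\in V$ receives sure edges to
$\lfloor Lw(v)\rfloor$ new sinks of its own.

\begin{lemma}\label{lem:weights}
For every $S\subseteq V$ and every realization $\phi$, we have
$0\le f_{G_L}(S,\phi)-Lf_G(S,\phi)\le|V|$. Moreover, the following holds for all large $L$ and
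for either greedy algorithm run on $G_L$. If its seeds so far lie in $V$ and some node has
positive gain in $G$, then its next seed is a node of $V$ with the largest gain in $G$.
\end{lemma}
\begin{proof}
An activated $v\in V$ contributes $1+\lfloor Lw(v)\rfloor-Lw(v)\in(0,1]$ to the difference,
which proves the first claim. The new edges carry no information. So the gain of a node of $V$
in $G_L$ is within $|V|$ of $L$ times its gain in $G$, while a new sink has gain at most $1$.
Only finitely many gains occur in $G$, and the second claim follows.
\end{proof}

\section{Adaptivity Gap with a Candidate Set}\label{sec:gap}

In this section we show that independent feedback does not keep the adaptivity gap at
$e/(e-1)$.

\begin{theorem}\label{thm:gap}
In the IC model with myopic feedback, the adaptivity gap with a candidate set is greater than
$1.595$, even on acyclic graphs. In particular, it is greater than $e/(e-1)$.
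\end{theorem}

\paragraph{Proof outline.}
The ratio $e/(e-1)$ arises when a target has many in-neighbors, each with a small chance of
activating it. A policy tries them until one succeeds. A fixed set of the same expected size
misses the target with probability about $1/e$.

We add a \emph{hub} that activates a whole block of these in-neighbors. Our policy first tries
to reach the hub. If it succeeds, it stops without checking the target, and accepts the risk
that every edge from the block to the target is blocked. This risk costs it about $0.047$. The
same event is unusually harmful to a fixed set, which loses its seeds above the hub and its
seeds in the block together. We show that the fixed set loses about $0.035$, which is more
than $(1-1/e)\cdot0.047\approx0.030$.

The main difficulty is that a fixed set need not imitate the policy. It may ignore the hub,
avoid the block, or treat different copies of the construction differently. We choose the edge
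probabilities so that a single linear inequality (Lemma~\ref{lem:linear}) covers all these
options.

\paragraph{Construction of the gadget.}
Define the constants
\[
\theta=\tfrac13,\quad \kappa=\tfrac16,\quad s=e^{-\theta},\quad r=1-s,\quad
\zeta=\frac{\kappa\theta s}{r},\quad \lambda=\kappa re^{-\zeta},
\]
\[
c_1=\frac1e-\frac{\lambda(1+\zeta)}{\theta},\qquad c_2=\frac1e,\qquad c_3=\frac1e+\lambda .
\]
Numerically, $r\approx0.283469$, $\zeta\approx0.140429$, $\lambda\approx0.041055$ and
$c_1\approx0.2274>0$.

For a small $\epsilon>0$, the gadget has a target $v$ of weight $1$. Its other nodes have
weight $0$. They are a hub $h$ and three sets of candidates $V_1,V_2,V_3$, with
\[
|V_1|=\lfloor c_1\theta/\epsilon\rfloor,\qquad
|V_2|=\lfloor c_2\ln(1/\kappa)/\epsilon\rfloor,\qquad
|V_3|=\lceil\epsilon^{-2}\rceil .
\]
Each node of $V_i$ has one out-going edge, of probability $1-e^{-\epsilon/c_i}$. This edge
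goes to $h$ if $i=1$, and to $v$ if $i\in\{2,3\}$. The hub has a sure edge to every node of
$V_2$. The nodes $h$ and $v$ are not candidates.

\begin{lemma}\label{lem:linear}
Every set $S$ of candidates in the gadget satisfies $\sigma(S)\le1-\frac2e+\epsilon|S|$.
\end{lemma}

To \emph{scan} a set means to seed its nodes one at a time until a live edge is observed or
the set is exhausted. The \emph{scanning policy} scans $V_1$. If it finds no live edge, it
scans $V_2$. If it again finds none, it scans $V_3$. This uses only myopic feedback. Let
$a_\epsilon$ be the probability that $v$ is activated, and let $K_\epsilon$ be the expected
number of seeds.

\begin{lemma}\label{lem:scan}
As $\epsilon\to0$, we have $a_\epsilon\to1-\kappa r$ and
$\epsilon K_\epsilon\to\frac1e-\frac{\lambda r}{\theta}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $G$ consist of $n$ disjoint gadgets, let $C$ be the set of their candidates, and let
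$k=\lceil(1+\epsilon)nK_\epsilon\rceil$. Run the scanning policy on the gadgets in turn, and
halt if the budget runs out. The numbers of seeds that the gadgets require are independent,
identically distributed and bounded. For fixed $\epsilon$, their sum therefore exceeds $k$
with probability $o(1)$ as $n\to\infty$. Hence $\OPT_A(G,C,k)\ge(a_\epsilon-o(1))n$.

Summing Lemma~\ref{lem:linear} over the gadgets gives
$\OPT_N(G,C,k)\le(1-\frac2e)n+\epsilon k$. Let $n\to\infty$ and then $\epsilon\to0$. By
Lemma~\ref{lem:scan}, the ratio of the two bounds tends to
\[
\frac{1-\kappa r}{1-\frac1e-\frac{\lambda r}{\theta}}>\frac{0.9527}{0.5973}>1.595 .
\]
Fix $\epsilon$ and $n$ for which the ratio exceeds $1.595$, and remove the weights by
Lemma~\ref{lem:weights}, keeping the same $C$. The resulting graph is acyclic.
\end{proof}

Choosing at most $k$ nodes of $C$ is both a partition matroid constraint and a knapsack
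constraint, so the lower bound holds for these two families as well. There is no conflict
with~\cite{AN}, where the objective depends only on the states of the selected items. In our
gadget the edge of a node of $V_2$ may be used even when that node is not selected.

\section{Adaptive and Non-Adaptive Greedy Algorithms}\label{sec:greedy}

From now on every node is a candidate.

\subsection{Upper Bound on the Approximation Ratios}\label{sec:example}

\begin{theorem}\label{thm:example}
In the IC model with myopic feedback, there are an acyclic graph $G$, a budget $k$ and a
two-batch policy $\pi$ with budget $k$ such that $\G_N(G,k)$ and $\G_A(G,k)$ are both less than
$0.567\,\sigma(\pi)$. In particular, neither algorithm is a $0.567$-approximation of the
optimal adaptive policy.
\end{theorem}

\paragraph{Proof outline.}
The policy $\pi$ seeds a set $U$, sees which out-neighbors of $U$ were missed, and repairs the
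misses. Greedy is lured to \emph{decoys} that activate $U$ at random, so it never learns where
the misses are. This much follows~\cite{PC}, as does the extra sure edge that hides the
feedback of a decoy.

The decoys must be at least as attractive as both kinds of seeds used by $\pi$. They are
wasteful whenever one kind has a much larger gain than the other, and the gain of $U$ falls
faster than the gain of a repair. We therefore bundle each repair with a row of a grid, and
let a second group of decoys cover the columns. Such a grid is the classical bad instance for
greedy coverage~\cite{HP}. Here its weights are chosen so that the two gains fall together. A
third group of decoys keeps them together after the grid is used up.

\paragraph{Construction of the graph.}
For a large integer $n$, let
\[
p=\tfrac59,\qquad q=\tfrac49,\qquad A=90n,\qquad F=160n,\qquad k=A+F=250n .
\]
Split the steps $1,\dots,k$ into consecutive phases $P_1,P_2,P_3$ of lengths $55n$, $149n$ and
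$46n$. Define
\[
\alpha_t=\begin{cases}1/A&t\in P_1,\\ 3/(7A)&t\in P_2,\\ 0&t\in P_3,\end{cases}
\qquad r_t=\prod_{j\le t}(1-\alpha_j),\qquad r^*=r_k,
\]
\[
\gamma_t=\begin{cases}0&t\in P_1\cup P_2,\\[1mm]
\dfrac{pr^*}{A(q+pr^*)}&t\in P_3,\end{cases}
\qquad s_t=\prod_{j\le t}(1-\gamma_j).
\]
Let $\eta=n^{-2}$ and $b_t=\eta\bigl(1-\frac{1+t/k}{A}\bigr)$. These numbers serve only to
break ties, and they satisfy
\begin{equation}\label{eq:bonus}
\eta(1-1/A)>b_1>\dots>b_k=\eta(1-2/A)>0 .
\end{equation}
The graph has the following nodes. Weights that are not specified are $0$.
\begin{itemize}
\item A set $U$ of $A$ nodes. Each has edges of probability $p$ to four \emph{leaves} of its
own. Every leaf has weight $1$.
\item A \emph{grid} node $g_{i,t}$ of weight $3p(r_{t-1}-r_t)$ for each row
$i\in\{1,\dots,F\}$ and each column $t\in P_2$.
\item A \emph{repair} node for each pair of a row and a leaf. It has sure edges to that leaf
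and to all nodes of that row.
\item For each $t\le k$, a \emph{decoy} $d_t$ of weight $b_t$, whose only edge is a sure edge
to a node $d_t'$. The node $d_t'$ has an edge of probability $\alpha_t$ to every node of $U$
and an edge of probability $\gamma_t$ to every leaf. If $t\in P_2$, it also has sure edges to
all nodes of column $t$.
\end{itemize}
The graph is acyclic. Each row has weight $\omega=3p(r_{55n}-r^*)$, and the total weight is
$\Lambda=4A+F\omega+o(1)$. As $n\to\infty$,
\[
r_{55n}\to e^{-11/18}=0.54274\ldots,\qquad r^*\to e^{-11/18-149/210}=0.26696\ldots,
\]
\[
s_k=\exp\Bigl(-\frac{46}{90}\cdot\frac{pr^*}{q+pr^*}\Bigr)+o(1)\to0.87995\ldots
\]
So for large $n$ we have
\begin{equation}\label{eq:numbers}
r^*>\tfrac4{15},\qquad 0.4596<\omega<0.4597,\qquad q+pr^*>0.5927,\qquad s_k>0.8799 .
\end{equation}

Put $\delta_t=4p\,r_{t-1}s_{t-1}$, which is nonincreasing in $t$. The next lemma determines the
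entire run of greedy.

\begin{lemma}\label{lem:gains}
Let $n$ be large and let the current seed set be $\{d_1,\dots,d_{t-1}\}$, where $t\le k$. For
$j\ge t$, the gain of $d_j$ is at most $\delta_t+b_j$, with equality for $j=t$. Every other
node has gain at most $\delta_t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
By Lemma~\ref{lem:gains} and~\eqref{eq:bonus}, non-adaptive greedy selects $d_1,\dots,d_k$.
The feedback of a decoy is the state of a sure edge, so adaptive greedy does the same. Each of
the $4A$ leaves then remains inactive with probability $s_k(q+pr^*)$.
By~\eqref{eq:numbers}, the expected fraction of the total weight that is missed is at least
\[
\frac{360\cdot0.8799\cdot0.5927}{360+160\cdot0.4597}-o(1)>0.43303
\]
for large $n$. Both algorithms therefore have spread at most $0.56697\Lambda$.

The policy $\pi$ first seeds $U$ and observes the set $D$ of leaves that were missed. The size
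of $D$ is binomial with mean $4Aq=F$, so $\E\bigl||D|-F\bigr|=O(\sqrt n)$. The second batch
consists of one repair node for each row, chosen to cover $\min(|D|,F)$ leaves of $D$. Hence
$\sigma(\pi)\ge\Lambda-O(\sqrt n)=(1-o(1))\Lambda$. Fix a large $n$ and apply
Lemma~\ref{lem:weights}.
\end{proof}

\subsection{Guarantee against Two-Batch Policies}

Next we show that no two-batch policy can do much better against greedy than the one above.

\begin{theorem}\label{thm:twobatch}
In the IC model with myopic feedback, for every graph $G$ and every two-batch policy $\pi$ with
budget $k$, both $\G_N(G,k)$ and $\G_A(G,k)$ are at least $0.54\,\sigma(\pi)$.
\end{theorem}

\paragraph{Proof outline.}
A standard argument compares each greedy step with the average gain of the seeds of $\pi$,
weighted by their selection probabilities~\cite{AN,DPV}. This ignores the tension that shaped
our example: greedy is at least as good as the better of the two batches, and the better batch
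changes over time. We therefore let the weights change during the run. The right clock is the
ratio $z$ of the smallest greedy gain to the current one. The following lemma turns any such
schedule of weights into a lower bound that does not mention the run of greedy.

\begin{lemma}\label{lem:schedule}
For $u\in V$, let $\nu_u:(0,1]\to[0,\infty)$ be step functions with
$\sum_u\int_0^1\nu_u(z)\frac{dz}z\le k$. Then $\G_N(G,k)$ and $\G_A(G,k)$ are both at least
\[
\sum_{v\in V}\E\int_0^1\min\Bigl(1,\sum_{u\in W_v(\Phi)}\nu_u(z)\Bigr)dz .
\]
\end{lemma}

We use a schedule $a(z)$ for the first batch and a schedule $b(z)$ for the second:
\begin{center}
\begin{tabular}{ccccc}
\toprule
$z$ & $(0,0.28]$ & $(0.28,0.45]$ & $(0.45,0.72]$ & $(0.72,1]$\\
\midrule
$a(z)$ & $0$ & $1$ & $0.57$ & $0.78$\\
$b(z)$ & $0$ & $0$ & $1$ & $45/28$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:numeric}
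We have $\int_0^1a(z)\frac{dz}z\le1$ and $\int_0^1b(z)\frac{dz}z\le1$. Moreover, for all
$x,y\ge0$ with $x+y\le1$,
\[
\Psi(x,y):=\int_0^1\Bigl[x\min\bigl(1,a(z)+yb(z)\bigr)
+(1-x)\min\bigl(1,yb(z)\bigr)\Bigr]dz\ \ge\ 0.54\,(x+y).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:twobatch}]
Let $U$ and $T$ be the two batches. Set $\nu_u=a$ for $u\in U$, and $\nu_u=\Pr[u\in T]\cdot b$
for $u\notin U$. By Lemma~\ref{lem:numeric},
$\sum_u\int_0^1\nu_u(z)\frac{dz}z\le|U|+\E|T|\le k$, so Lemma~\ref{lem:schedule} applies.

Fix $v\in V$ and condition on $\Phi_{V\setminus U}$. This determines the set
$W'\subseteq W_v(\Phi)$ of nodes that have a live path to $v$ containing no node of $U$. It
does not change the distribution of $T$, which is a function of $\Phi_U$. Let $H$ be the event
$U\cap W_v(\Phi)\ne\emptyset$, and define the conditional probabilities
\[
x=\Pr[H],\qquad y=\Pr[\,H\text{ fails and }T\cap W'\neq\emptyset\,].
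\]
If $H$ fails, then $W_v(\Phi)=W'$. Thus $\pi$ activates $v$ with conditional probability
$x+y$. The union bound gives $\sum_{u\in W'}\Pr[u\in T]\ge y$, and therefore
\[
\sum_{u\in W_v(\Phi)}\nu_u(z)\ \ge\ a(z)\,\I\{H\}+y\,b(z).
\]
So the conditional expectation of the integral for $v$ in Lemma~\ref{lem:schedule} is at least
$\Psi(x,y)\ge0.54(x+y)$. Averaging over $\Phi_{V\setminus U}$ and summing over $v$ proves the
theorem.
\end{proof}

\subsection{Separating the Two Algorithms}

Peng and Chen~\cite{PC} proved that the worst-case ratio of adaptive greedy is no better than
that of non-adaptive greedy. On a single graph, however, myopic feedback can recover
essentially all of the loss in Theorem~\ref{thm:example}.

\begin{theorem}\label{thm:gag}
In the IC model with myopic feedback, for every $\epsilon>0$ there are a graph $G$ and a budget
$k$ such that $\G_A(G,k)\ge(1-\epsilon)\OPT_A(G,k)$ and $\G_A(G,k)\ge1.76\,\G_N(G,k)$.
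\end{theorem}

The proof is in Appendix~\ref{app:greedy}. It uses an idea of Chen, Peng, Schoenebeck and
Tao~\cite{CPST}: one observed edge can make the two algorithms resolve a near-tie differently.
They use it to mislead adaptive greedy. We use it to send adaptive greedy to one node of $U$,
after which it follows the two-batch policy of Section~\ref{sec:example} on its own.

\section{Conclusion and Future Work}

We have shown that the myopic adaptivity gap with a candidate set exceeds $1.595$. We have also
shown that the worst-case ratios of both greedy algorithms against two-batch policies lie
between $0.54$ and $0.567$. Two questions stand out. First, does the gap exceed $e/(e-1)$ when
every node is a candidate? Our gadget does not decide this, since a fixed set would seed its
hub or its target. If the answer is no, a proof must use either the optimality of the adaptive
policy or seeds that this policy never selects. Second, are the greedy algorithms
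$\frac12$-approximate against all policies? Lemma~\ref{lem:schedule} does not depend on the
number of batches and may be useful here.

\begin{thebibliography}{99}
\bibitem{AN} A.~Asadpour and H.~Nazerzadeh. Maximizing stochastic monotone submodular
functions. \emph{Management Science}, 62(8), 2016.
\bibitem{AH} G.~de Azevedo and U.~Hennebelle. Adaptivity gaps for influence maximization:
percolation and depletion. arXiv:2611.39973, 2026.
\bibitem{BSZ} D.~Bradac, S.~Singla and G.~Zuzic. (Near) optimal adaptivity gaps for stochastic
multi-value probing. In \emph{APPROX/RANDOM}, 2019.
\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a submodular
set function subject to a matroid constraint. In \emph{IPCO}, 2007.
\bibitem{CP} W.~Chen and B.~Peng. On adaptivity gaps of influence maximization under the
independent cascade model with full-adoption feedback. In \emph{ISAAC}, 2019.
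\bibitem{CPST} W.~Chen, B.~Peng, G.~Schoenebeck and B.~Tao. Adaptive greedy versus
non-adaptive greedy for influence maximization. In \emph{AAAI}, 2020. arXiv:1911.08164.
\bibitem{DPV} G.~D'Angelo, D.~Poddar and C.~Vinci. Improved approximation factor for adaptive
influence maximization via simple greedy strategies. In \emph{ICALP}, 2021. arXiv:2007.09065.
\bibitem{GK} D.~Golovin and A.~Krause. Adaptive submodularity: theory and applications in
active learning and stochastic optimization. \emph{Journal of Artificial Intelligence
Research}, 42, 2011.
\bibitem{GNS} A.~Gupta, V.~Nagarajan and S.~Singla. Adaptivity gaps for stochastic probing:
submodular and XOS functions. In \emph{SODA}, 2017.
\bibitem{HP} D.~S.~Hochbaum and A.~Pathria. Analysis of the greedy approach in problems of
maximum $k$-coverage. \emph{Naval Research Logistics}, 45(6), 1998.
\bibitem{KKT} D.~Kempe, J.~Kleinberg and \'E.~Tardos. Maximizing the spread of influence
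through a social network. In \emph{KDD}, 2003.
\bibitem{PC} B.~Peng and W.~Chen. Adaptive influence maximization with myopic feedback. In
\emph{NeurIPS}, 2019. arXiv:1905.11663.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Missing Proofs of Section~\ref{sec:gap}, Adaptivity Gap}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $y_i=\epsilon|S\cap V_i|/c_i$. The edges leaving $S\cap V_i$ are all blocked with
probability $e^{-y_i}$. By the choice of sizes, $y_1\le\theta$, and the edges leaving $V_2$ are
all blocked with probability at least $\kappa$. If the hub is inactive, the active nodes of
$V_2$ are its seeds. If the hub is active, so is all of $V_2$. Hence
\begin{equation}\label{eq:miss}
1-\sigma(S)\ \ge\ e^{-(y_1+y_2+y_3)}+\kappa\,(1-e^{-y_1})\,e^{-y_3}.
\end{equation}
By convexity, the first term is at least $(2-y_1-y_2-y_3)/e$.

For the second term, concavity on $[0,\theta]$ gives $1-e^{-y_1}\ge ry_1/\theta$, and
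convexity gives $e^{-y_3}\ge e^{-\zeta}(1+\zeta-y_3)$. Using these in turn, and then
$y_1y_3\le\theta y_3$, we get
\[
\kappa(1-e^{-y_1})e^{-y_3}\ \ge\ \frac{\kappa r}{\theta}\,y_1e^{-y_3}
\ \ge\ \frac\lambda\theta\,y_1(1+\zeta-y_3)
\ \ge\ \frac{\lambda(1+\zeta)}\theta\,y_1-\lambda y_3 .
\]
Substituting both bounds into~\eqref{eq:miss} yields
$1-\sigma(S)\ge\frac2e-(c_1y_1+c_2y_2+c_3y_3)=\frac2e-\epsilon|S|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Let $Q_i=e^{-\epsilon|V_i|/c_i}$ be the probability that all edges leaving $V_i$ are blocked.
These three events are independent, and $(Q_1,Q_2,Q_3)\to(s,\kappa,0)$. If the scan of $V_1$
finds a live edge, then all of $V_2$ is active and $v$ is missed with probability $Q_2$.
Otherwise $v$ is missed with probability $Q_2Q_3$. Thus
\[
1-a_\epsilon=(1-Q_1)Q_2+Q_1Q_2Q_3\to\kappa r .
\]
Summing a geometric series shows that a scan of $V_i$, once started, uses
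$(1-Q_i)/(1-e^{-\epsilon/c_i})$ seeds in expectation. The three scans are started with
probabilities $1$, $Q_1$ and $Q_1Q_2$. Since $\epsilon/(1-e^{-\epsilon/c_i})\to c_i$,
\[
\epsilon K_\epsilon\to c_1r+c_2s(1-\kappa)+c_3s\kappa
=\frac1e-\frac{\lambda r}\theta-\frac{\lambda r\zeta}\theta+\lambda s\kappa .
\]
The last two terms cancel by the definition of $\zeta$.
\end{proof}

\section{Missing Proofs of Section~\ref{sec:greedy}, Greedy Algorithms}\label{app:greedy}

\begin{proof}[Proof of Lemma~\ref{lem:gains}]
In this proof write $r=r_{t-1}$ and $s=s_{t-1}$, and note that $r\ge r^*$. A node of $U$ is
inactive with probability $r$. A leaf receives no live edge from $d_1',\dots,d_{t-1}'$ with
probability $s$. These two events and the state of the edge from the node to its leaf are
independent. So each leaf is inactive with probability $s(q+pr)$, and each node of $U$ has
gain $4prs=\delta_t$.

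\emph{Repair nodes.} The inactive part of a row has weight
$\sum_{j\in P_2,\,j\ge t}3p(r_{j-1}-r_j)\le3p(r-r^*)$. This sum is empty unless $s=1$, so it
is at most $3ps(r-r^*)$. Since $r^*>4/15$, we have $3pr^*>q$. The gain of a repair node is
therefore at most
\[
s\bigl[3p(r-r^*)+q+pr\bigr]\le4prs=\delta_t .
\]
Every leaf and every grid node is the head of a sure edge from a repair node, so its gain is
also at most $\delta_t$.

\emph{Decoys.} For $j<t$, the nodes $d_j$ and $d_j'$ are already active and have gain $0$. For
$j\ge t$, the gain of $d_j$ is $b_j$ plus the gain of $d_j'$. It remains to show that the gain
of $d_j'$ is at most $\delta_t$, with equality for $j=t$.
\begin{itemize}
\item If $j\in P_1$, then $d_j'$ newly activates each leaf with probability $\alpha_jprs$. Its
gain is $4A\alpha_jprs=\delta_t$.
\item If $j\in P_2$, the leaves contribute $4A\alpha_jprs=\frac37\delta_t$. Column $j$ is
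inactive and has weight $3Fp\,\alpha_jr_{j-1}=\frac{16}7pr_{j-1}=\frac47\delta_j$. The gain is
$\frac37\delta_t+\frac47\delta_j\le\delta_t$, with equality for $j=t$.
\item If $j\in P_3$, the gain is
\[
4A\gamma_j\,s(q+pr)=\delta_t\cdot\frac{r^*/(q+pr^*)}{r/(q+pr)}\le\delta_t,
\]
because $r/(q+pr)$ increases with $r$. If $j=t$, then $r=r^*$ and equality holds.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Fix either algorithm. Let $S_t$ be the set of its first $t$ seeds, which is random for adaptive
greedy. Put $M_t=\E[f(S_t,\Phi)]$ and $m_t=M_t-M_{t-1}\ge0$. For every node $u$ and every
$t\le k$,
\begin{equation}\label{eq:step}
\E\bigl[f(S_{t-1}\cup\{u\},\Phi)-f(S_{t-1},\Phi)\bigr]\le m_t .
\end{equation}
For non-adaptive greedy this is the selection rule. For adaptive greedy it follows by averaging
the selection rule over the feedback. We do not assume that $m_t$ is monotone.

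Let $\tau=\min_{1\le t\le k}m_t$. For $z\in(0,1]$, let $t(z)$ be the first $t$ with
$zm_t\le\tau$; such a $t$ exists by the choice of $\tau$. If $t<t(z)$, then $m_t>0$ and
$z>\tau/m_t$. Hence
\[
\int_0^1M_{t(z)-1}\,dz=\sum_{t=1}^km_t\int_0^1\I\{t<t(z)\}\,dz
\le\sum_{t=1}^k(m_t-\tau)=M_k-k\tau .
\]
Since $m_{t(z)}\le\tau/z$, the hypothesis gives
$\sum_u\int_0^1\nu_u(z)\,m_{t(z)}\,dz\le k\tau$. Add these two inequalities and
apply~\eqref{eq:step}. With $S^z=S_{t(z)-1}$, we obtain
\[
M_k\ \ge\ \int_0^1\E\Bigl[f(S^z,\Phi)+\sum_u\nu_u(z)
\bigl(f(S^z\cup\{u\},\Phi)-f(S^z,\Phi)\bigr)\Bigr]dz .
\]
The bracket is the usual linear upper estimate for a submodular function (cf.~\cite{CCPV}), and
we evaluate it node by node. A node $v$ contributes $1$ if $S^z$ meets $W_v(\Phi)$, and
$\sum_{u\in W_v(\Phi)}\nu_u(z)$ otherwise. In both cases it contributes at least the minimum of
these two numbers, whatever the dependence of $S^z$ on $\Phi$.
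\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:numeric}]
We have $\ln\frac{45}{28}<0.4745$, $\ln\frac{72}{45}<0.4701$ and $\ln\frac{100}{72}<0.3286$.
So the two integrals are at most
\[
0.4745+0.57\cdot0.4701+0.78\cdot0.3286<1
\qquad\text{and}\qquad
0.4701+\tfrac{45}{28}\cdot0.3286<1 .
\]
For fixed $x$, the function $\Psi(x,y)$ is concave in $y$. It suffices to check $y=0$ and
$y=1-x$. In the first case $\Psi(x,0)=x\int_0^1a(z)\,dz=0.5423\,x$. In the second,
\begin{align*}
\Psi(1-y,y)={}&0.17(1-y)+0.27\bigl[(1-y)\min(1,0.57+y)+y^2\bigr]\\
&+0.28\bigl[(1-y)\min(1,0.78+\tfrac{45}{28}y)+y\min(1,\tfrac{45}{28}y)\bigr].
\end{align*}
With $y_0=0.22\cdot\frac{28}{45}$, this function has four pieces:
\begin{center}
\begin{tabular}{lll}
\toprule
range of $y$ & $\Psi(1-y,y)$ & lower bound\\
\midrule
$[0,y_0]$ & $0.5423+0.1777y$ & $0.5423$\\
$[y_0,0.43]$ & $0.6039-0.3339y+0.45y^2$ & $0.5419$\\
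$[0.43,28/45]$ & $0.72\,(1-y+y^2)$ & $0.54$\\
$[28/45,1]$ & $0.72-0.44y+0.27y^2$ & $0.5407$\\
\bottomrule
\end{tabular}
\end{center}
The last three bounds hold for all real $y$, by completing the square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gag}]
Take the weighted graph of Section~\ref{sec:example} with $n$ large, and fix $u_1\in U$. Add a
node $o$ of weight $3$ and a node $o'$ of weight $\eta$. Add an edge $(o,o')$ of probability
$3/A$ and a sure edge $(u_1,o')$. The budget is $k+1$. By Lemma~\ref{lem:gains}, every node
other than $o$ initially has gain at most $\delta_1+2\eta=\frac{20}9+2\eta<3$. So both
algorithms begin with $o$.

\emph{Non-adaptive greedy.} Suppose the seeds are $o,d_1,\dots,d_{t-1}$, and let
$\xi=\eta(1-3/A)r_{t-1}$ be the gain of $o'$. Compared with Lemma~\ref{lem:gains}, the gain of
$u_1$ grows by $\xi$, and the gains of $d_j$ and $d_j'$ for $j\ge t$ grow by $\alpha_j\xi$. No
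other gain changes. By~\eqref{eq:bonus} we have $\xi<b_k$, and $\alpha_j$ is nonincreasing in
$j$. Thus $d_t$ is still the unique best node. As in the proof of Theorem~\ref{thm:example},
the final spread is at most $0.56697\Lambda+4$.

\emph{Adaptive greedy.} With probability $1-3/A$, the edge $(o,o')$ is observed to be blocked.
Assume this. Then $u_1$ has gain $4p+\eta$. Every other node has gain at most
$4p+b_1+\eta/A$, which is smaller by~\eqref{eq:bonus}. So the second seed is $u_1$, and $o'$
becomes active.

For the remaining steps we use two estimates, valid for large $n$. A column has weight at most
$\frac{16}7p\,r_{55n}<0.7$. For $j\in P_3$, the expected number of live edges leaving $d_j'$ is
$4pr^*/(q+pr^*)<1.01$. Note also that $d_j'$ never has a larger gain than $d_j$.

Suppose the seeds are $o$ and a proper subset of $U$ containing $u_1$. An unseeded node of $U$
has gain $4p=\frac{20}9$. The decoys of the three phases have gains at most
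\[
4p(1-1/A)+\eta,\qquad \tfrac37\cdot4p+0.7+\eta,\qquad 1.01+\eta .
\]
Repair nodes, leaves and grid nodes have gain at most $1+\omega$. Since $\eta=n^{-2}$, all
these bounds are below $4p$ for large $n$. Hence adaptive greedy seeds all of $U$.

It now knows the set $D$ of missed leaves and has $F$ seeds left. As long as it has added only
repair nodes, a repair node for an inactive leaf and an unused row has gain $1+\omega>1.4$.
Every other node has gain at most $1.01+\eta$. So the next $\min(|D|,F)$ seeds are repair nodes
of this kind. After them, the inactive leaves and rows have total weight at most
$\bigl||D|-F\bigr|$, because $\omega<1$. The set $D$ is independent of the edge $(o,o')$, so
the spread of adaptive greedy is at least
\[
(1-3/A)\bigl(\Lambda-O(\sqrt n)\bigr)=(1-o(1))\Lambda .
\]
The total weight of the graph is $(1+o(1))\Lambda$, and $1/0.56697>1.76$. Fix a large $n$ and
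remove the weights by Lemma~\ref{lem:weights}. Since $\OPT_A$ is at most the number of nodes,
both claims follow.
\end{proof}

\end{document}
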